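\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\sbar}{\bar{\sigma}}

\begin{document}
\title{\textbf{On uniform boundedness of herding:\\ sharp rates for three or more actions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the herding model with two states, common payoffs and finitely many actions, individuals eventually settle on one action. We ask how fast they do so when nothing is assumed about their conditionally iid signals. Call it an upset when an individual acts differently from his predecessor. We show that the expected number of upsets among the first $n$ individuals is at most $C\sqrt{n}$ for every prior and every information structure, where $C$ depends only on the payoffs. We also determine the worst case over priors and information structures, up to such constants, for every menu of at least three undominated actions. It is of order $n^{1/4}$ with three actions and of order $n^{1/2}$ with four or more. In the extremal examples only two actions are used, with probability close to one, and the upsets are driven by inference from the fact that nobody takes the others.

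Finally, the probability of an upset at a given date tends to zero uniformly over priors and information structures if and only if there are just two actions. The main tool is a distribution-free lower bound on the survival probability of a run of identical actions.
\end{abstract}

\section{Introduction}

In the sequential model of \citet{Banerjee} and \citet{BHW}, each individual sees a private signal and all earlier actions, and then acts. \citet{SS} establish two limit results for the two-state version. \emph{Learning}, meaning that actions are eventually correct, occurs when private beliefs are unbounded. \emph{Herding}, meaning that actions are eventually identical, occurs whether they are bounded or not.

A limit result says little about a finite population unless it comes with a rate. A rate, in turn, is hard to use if it depends on a signal distribution which the analyst does not know. For this reason \citet{Kavaler} looks for time bounds that are uniform over families of information structures. For learning, some restriction of the family is unavoidable. If signals are almost always uninformative, then both learning and the last change of action can be delayed at will.

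The main prediction of the model, however, is that people imitate each other. This paper shows that this prediction holds at a uniform rate over \emph{all} information structures, and finds the rate for every menu with three or more actions.

The difficulty lies with weak signals. When the public belief is near a point of indifference, a run of identical actions is easily broken. The action that breaks it may leave the belief near the same point, so that the next run is just as fragile. The usual martingale bounds limit the total movement of the belief, but they do not limit the number of small oscillations. Our bounds rest on the fact that all individuals draw from the same distribution. A signal which often breaks runs also makes their continuation informative.

\subsection{Results}

Fix the payoffs, and let $M$ be the number of actions, each of which is optimal on an interval of beliefs. Let $W(n)$ be the supremum, over priors and information structures, of the expected number of upsets among the first $n$ individuals. Theorems \ref{thm:upper} and \ref{thm:lower} show that
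\[
W(n)\asymp n^{1/4}\quad\text{if }M=3,\qquad\qquad W(n)\asymp n^{1/2}\quad\text{if }M\ge4,
\]
with constants that depend only on the payoffs. No symmetry, continuity or tail condition is imposed on the signals. The lower bounds use a prior at a point of indifference and signals that depend on $n$. The upper bound $n^{1/4}$ also holds for $M=2$, where we do not claim that it is sharp.

If signals were public, the log-likelihood ratio would be a random walk, and weak binary signals would produce an order of $\sqrt{n}$ upsets. Hence with three actions, hiding the signals forces much more conformity in the worst case. With four actions this effect disappears, and further actions do not change the order. The third and fourth actions matter even when nobody takes them, because their absence from the history is itself news.

Theorem \ref{thm:date} treats a stronger form of uniformity. With two actions, the individuals at dates $t,\dots,t+\ell$ all agree with high probability whenever $\ell/t$ is small, whatever the prior and the signals. With three or more actions, an upset can be made almost certain at any prescribed date.

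\subsection{Related literature}

The question of uniformity comes from \citet{Kavaler}, who proposes a two-parameter condition on the signals and adapts the active supermartingales of \citet{FL}. We follow that paper's framework, but use none of its results.

The closest earlier result is Proposition 7 of \citet{HMT}, from whom we take the word upset. For two actions and a given unbounded signal distribution, they show that the total number of upsets has an exponential tail, with constants that depend on the distribution. Their argument is that each correct run has a chance of lasting forever. We count runs in a similar way, but that chance has no positive lower bound over all distributions, and a different estimate is needed. The speed of learning for a given distribution is studied in the same paper and by \citet{RV}. See \citet{BHTW} for a survey.

\citet{Huang26} compares the frequencies of changes in actions, signals and states when signals are binary and the state evolves. \citet{Huang24} shows that actions need not converge when it is uncertain whether the signals are informative at all. Thus the restriction to two states cannot simply be dropped.

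For an arbitrary random walk, \citet{SW} prove that the probability of crossing a level at time $n$ is $O(n^{-1/2})$. Our public belief is not a random walk, since each action pools signals in a way that depends on the history, and Theorem \ref{thm:date} shows that no uniform bound of that form holds for $M\ge3$. Still, our proof of the $\sqrt{n}$ bound plays the two sides of a threshold against each other, in the spirit of the duality between ascending and descending ladder epochs \citep[Chapter XII]{Feller}.

\section{Model}

Nature draws a state from $\{L,H\}$, and the prior probability of $H$ lies in $(0,1)$. Individuals $t=1,2,\dots$ choose actions $a_t\in\{1,\dots,M\}$, where $M\ge2$. They share a payoff function $U$ which depends on the state and on their own action.

\emph{Threshold}: We assume that $U$ induces thresholds
\[
0=r_0<r_1<\dots<r_M=1
\]
such that action $m$ is optimal exactly when the probability of $H$ lies in $[r_{m-1},r_m]$. An indifferent individual takes the lower action.

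\emph{Private belief}: Each individual receives a signal, which we identify with the probability $p$ of $H$ that it induces from an even prior. Given the state, private beliefs are iid with distribution $F^L$ or $F^H$. An \emph{information structure} is any such pair of distinct, mutually absolutely continuous distributions. It is \emph{unbounded} if the support contains $0$ and $1$.

It is convenient to call $s=2p-1\in(-1,1)$ the signal. If $\mu$ is its law under $(F^L+F^H)/2$, then its laws in states $H$ and $L$ are $(1+s)\mu(ds)$ and $(1-s)\mu(ds)$. Information structures therefore correspond to the laws $\mu$ on $(-1,1)$ that have mean zero and are not concentrated at zero. We write $\mu[f;B]=\int_Bf\,d\mu$.

\emph{Game timing}: Individual $t$ observes $a_1,\dots,a_{t-1}$ and his own signal, applies Bayes' rule, and acts. The \emph{public belief} is the probability of $H$ given the actions so far. Probability and expectation are denoted by $P$ and $E$.

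\subsection{Herding}

\begin{defn}
There is an \emph{upset} at date $t\ge2$ if $a_t\ne a_{t-1}$. The number of upsets up to date $n$ is denoted by $\Xi_n$, and $W(n)$ is the supremum of $E[\Xi_n]$ over all priors and information structures.
\end{defn}

A \emph{run} is a maximal block of consecutive identical actions, so the first $n$ individuals form $\Xi_n+1$ runs. Actions $1$ and $M$ are called \emph{extreme}. Throughout, $c$ and $C$ denote positive constants which may change from line to line and depend at most on $U$.

\section{Uniform estimation}

Our first theorem bounds the number of upsets with no assumption on the information structure.

\begin{thm}\label{thm:upper}
For every $U$ there is a constant $C$ such that, for all priors, all information structures and all $n$,
\[
E[\Xi_n]\le Cn^{1/4}\quad\text{if }M\le3,\qquad\qquad E[\Xi_n]\le Cn^{1/2}\quad\text{if }M\ge4.
\]
\end{thm}

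The proof is given in Appendix \ref{app:upper}. Put $\gamma=1/4$ if $M\le3$ and $\gamma=1/2$ if $M\ge4$. The next theorem shows that, for $M\ge3$, there is no payoff function for which this exponent can be lowered.

\begin{thm}\label{thm:lower}
For every $U$ with $M\ge3$ there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $\epsilon>0$ there are a prior and an unbounded information structure such that
\[
E[\Xi_n]\ge cn^{\gamma}
\]
and, with probability at least $1-\epsilon$, the first $n$ individuals use only two adjacent actions. The prior can be taken to be $r_1$ if $M=3$, and $r_2$ if $M\ge4$.
\end{thm}

The examples are constructed in Appendix \ref{app:lower}. Together, the two theorems give $W(n)\asymp n^\gamma$ for $M\ge3$. In words, the population size which guarantees that the expected fraction of upsets is at most $\epsilon$ is of order $\epsilon^{-4/3}$ with three actions, and of order $\epsilon^{-2}$ with more.

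Since Theorem \ref{thm:upper} is uniform in the prior, it can be applied after any history. This gives an exponential tail and a uniform time.

\begin{cor}
Fix $U$ and $\epsilon>0$. There are $C=C(U)$ and $K=K(U,\epsilon)$ such that, for all priors and information structures:

a. $P(\Xi_n\ge kCn^\gamma)\le2^{-k}$ for all positive integers $k$ and $n$.

b. $P(\Xi_n\le\epsilon n\text{ for all }n\ge K)\ge1-\epsilon$.
\end{cor}

\begin{proof}
The continuation after a history is the same model, with the public belief as prior. So, given any history, the expected number of further upsets by date $n$ is at most $W(n)+1$. The conditional probability of at least $\lceil2W(n)+2\rceil$ further upsets is then at most $1/2$, and iteration gives part a. For part b, Markov's inequality gives $P(\Xi_{2^{i+1}}>\epsilon2^i)\le C2^{-i/2}/\epsilon$, which is summable in $i$.
\end{proof}

\section{Martingale characterization}\label{sec:mart}

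Fix a threshold $r_j$ with $1\le j<M$. Actions $1,\dots,j$ form its \emph{lower side} and the others its \emph{upper side}. A \emph{crossing} is a change of side between consecutive actions. Every upset is a crossing of some threshold.

Let $Q$ be the probability measure whose density with respect to $P$ is proportional to $1-r_j$ in state $H$ and to $r_j$ in state $L$. Then
\begin{equation}\label{eq:equiv}
cP\le Q\le CP,
\end{equation}
so it suffices to estimate counts under $Q$. Under $Q$ the threshold corresponds to the belief $1/2$. The process
\[
y_t=2Q(H\mid a_1,\dots,a_t)-1
\]
is a $Q$-martingale with values in $(-1,1)$. Given $y_t=y$, the next signal has law $(1+ys)\mu(ds)$, and the posterior of its recipient, on the same scale, is $(y+s)/(1+ys)$. If $B$ is the set of signals that lead to a given action, then the probability $\pi$ of that action and the next value $y'$ satisfy
\begin{equation}\label{eq:update}
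\pi=\mu[1+ys;B],\qquad\pi y'=\mu[y+s;B].
\end{equation}
Since $y'$ is an average of posteriors that lead to the action just taken, that action is optimal at $y'$. This is the overturning principle of \citet{SS}. In particular, for $t\ge1$, we have $y_t>0$ exactly when $a_t$ is on the upper side.

Call $x=|y_t|$ the \emph{margin}. Let $\sigma$ be the strength of a signal \emph{against} the current side: $\sigma=s$ on the lower side and $\sigma=-s$ on the upper side. The signals that cause a crossing form the set $\Gamma(x)=\{\sigma>x\}$ on the lower side and $\Gamma(x)=\{\sigma\ge x\}$ on the upper side. The margin is never zero on the upper side, so we may put $\Gamma(0)=\{\sigma>0\}$ on both. For an action on the current side, \eqref{eq:update} gives
\begin{equation}\label{eq:stay}
\pi=\mu[1-x\sigma;B],\qquad\pi x'=\mu[x-\sigma;B],\qquad\pi(x'-x)=-(1-x^2)\,\mu[\sigma;B].
\end{equation}

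Given a side and a Borel set $\Omega$ of signals, define
\[
G(x)=\mu(\Gamma(x)\cap\Omega),\qquad I(x)=\mu[\sigma-x;\Gamma(x)\cap\Omega]=\int_x^\infty G,\qquad\sbar(x)=x+\frac{I(x)}{G(x)}.
\]
The last function is defined where $G(x)>0$. It is the mean of $\sigma$ on $\Gamma(x)\cap\Omega$, and so it is nondecreasing. Unless stated otherwise, $\Omega$ is the set of all signals. In that case the crossing probability $h(x)=\mu[1-x\sigma;\Gamma(x)]$ is nonincreasing, and
\begin{equation}\label{eq:h}
(1-x)G(x)\le h(x)\le(1-x^2)G(x),\qquad E_Q\big[\,|y_{t+1}|\;\big|\;a_1,\dots,a_t\big]=x+2I(x).
\end{equation}
The expected new margin, given a crossing, is $I(x)/h(x)$.

The following lemma is the main tool. It provides a function of the margin which, when set to zero at the end of a run, is nearly a submartingale.

\begin{lem}\label{lem:pot}
There is an absolute constant $C$ with the following property. For every $\mu$, side, set $\Omega$ and $n\ge1$ there is a function $\varphi:[0,\infty)\to[1,\,C(1+nG(0))^{1/4}]$ such that:

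a. $\varphi(x)$ is nondecreasing and $\varphi(x)/x$ is nonincreasing.

b. $\varphi$ has Lipschitz constant at most $3/\sbar(0)$, and is constant if $G(0)=0$.

c. Whenever $G(x)\le2/3$,
\[
(1-G(x))\,\varphi\Big(\frac{x+I(x)}{1-G(x)}\Big)\ge\Big(1-\frac1n\Big)\varphi(x).
\]
\end{lem}

We will use part a in the following form: the function $(\pi,z)\mapsto\pi\varphi(z/\pi)$ is nondecreasing in each variable. It is also homogeneous of degree one.

For extreme actions we obtain two distribution-free laws.

\begin{prop}\label{prop:run}
Consider a run of an extreme action, and let $Q$ correspond to the adjacent threshold. Condition on the history up to and including the first action of the run, and let $\Lambda$ be the length of the run. Then, with an absolute constant $c>0$:

a. $Q(\Lambda=k\mid\Lambda\ge k)\le1/k$ for all $k\ge1$.

b. $Q(\Lambda\ge n\mid\Lambda\ge k)\ge c\,(k/n)^{1/4}$ for all $2\le k\le n$.
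\end{prop}

In words, once an extreme action has been repeated, it has a chance of order at least $n^{-1/4}$ of lasting $n$ periods. With three actions, every upset begins or ends a run of an extreme action. This explains the exponent $1/4$, although runs of length one require a separate argument.

With four actions there is a threshold between two actions that are not extreme. The absence of more extreme actions can then pull the belief back toward the threshold, and a run may have no chance of lasting. However, a pull toward the threshold on one side is a push away from it on the other. We measure this drift by a number $\theta$. One side gives a bound of order $n^{1/4}+n\theta$ on the number of crossings, and the other gives a bound of order $1/\theta$. The smaller of the two is $O(\sqrt{n})$.

\section{Uniformity at a given date}

Theorem \ref{thm:upper} implies that upsets are unlikely at most dates. Whether they are unlikely at every late date again depends on the menu.

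\begin{thm}\label{thm:date}
a. There is an absolute constant $\alpha>0$ such that, if $M=2$, then for all priors, all information structures and all $t,\ell\ge1$,
\[
P(a_t=a_{t+1}=\dots=a_{t+\ell})\ge1-C(\ell/t)^\alpha,
\]
where $C$ depends only on $U$.

b. If $M\ge3$, then for every $t\ge1$ the supremum of $P(a_{t+1}\ne a_t)$ over priors and information structures equals one.
\end{thm}

The proof is given in Appendix \ref{app:date}. With two actions, each repetition makes a run weakly safer. With three, the middle action can be repeated while the belief drifts toward a threshold, which it reaches at a predictable date.

\section{Concluding remarks}

In the two-state model, learning can be arbitrarily slow, but imitation has a uniform rate. For every menu of three or more actions, the worst-case number of upsets has an order that depends only on whether there are three actions or more than three. The upper bounds restrict the observable sequence of actions without any knowledge of the signals.

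We have not determined how the constant in the $\sqrt{n}$ bound depends on the payoffs. The proof loses a factor when two thresholds are close, and we do not know whether a constant depending only on $M$ suffices. Nor have we determined the worst case for a fixed prior that is not a point of indifference.

\section*{\centering APPENDIX}
\appendix

\section{Upper bounds}\label{app:upper}

In this appendix, probabilities and expectations are taken under the measure $Q$ of the threshold being considered. By \eqref{eq:equiv}, passing between these measures and $P$ changes expected counts by at most a constant factor.

\subsection{Survival of runs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:pot}}]
If $G(0)\le1/n$, take $\varphi\equiv1$. Otherwise let $X=\sup\{x:G(x)>1/n\}\in(0,1]$ and $d=3I(0)$, and define
\[
\log\varphi(x)=\int_0^{\min\{x,X+d\}}\frac{dv}{\max\{v,\ \sbar((v-d)^+)\}}.
\]
The integrand is positive and at most $1/\max\{v,\sbar(0)\}$. This gives part a. It also gives $\varphi(v)\le e\max\{v,\sbar(0)\}/\sbar(0)$, hence $\varphi'\le e/\sbar(0)$ almost everywhere, which is part b.

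For part c, write $x^*=(x+I(x))/(1-G(x))$. If $G(x)\le1/n$, the claim follows from $x^*\ge x$. Otherwise $x\le X$. Since $G(x)\sbar(x)\le I(0)$ and $G(x)\le2/3$,
\[
x^*-x=\frac{G(x)\sbar(x)}{1-G(x)}\le d.
\]
For $v\in[x,x^*]$ we thus have $(v-d)^+\le x$, and so $\max\{v,\sbar((v-d)^+)\}\le\sbar(x)+v-x$. Integration gives
\[
\frac{\varphi(x^*)}{\varphi(x)}\ge\frac{\sbar(x)+x^*-x}{\sbar(x)}=\frac1{1-G(x)}.
\]

It remains to bound $\varphi$. Let $b=3\sbar(0)\ge d$. The range $v\le b+d$ contributes at most $6$ to the integral, and the range $X/2+d\le v\le X+d$ contributes at most $\log2$. If $b<X/2$, there is a range between these two. By the inequality $1/(x+z)\le(1/x+1/z)/4$, it contributes at most
\[
\int_b^{X/2}\frac{dx}{x+I(x)/G(x)}\le\frac14\int_b^{X/2}\Big(\frac1x+\frac{G(x)}{I(x)}\Big)dx=\frac14\log\Big(\frac{X/2}{I(X/2)}\cdot\frac{I(b)}b\Big).
\]
Now $I(X/2)\ge X/(2n)$ and $I(b)/b\le I(0)/\sbar(0)=G(0)$. So the last expression is at most $\frac14\log(nG(0))$.
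\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:run}}]
Let $x_k$ be the margin after the $k$th action of the run, and let $h_k=h(x_k)=Q(\Lambda=k\mid\Lambda\ge k)$. The side of the run contains no other action, and $\mu$ has mean zero. Hence $h_k\le G(0)<1$, and \eqref{eq:stay} gives
\begin{equation}\label{eq:extreme}
(1-h_k)x_{k+1}=x_k+I(x_k),\qquad(1-h_k)(x_{k+1}-x_k)=(1-x_k^2)\,\mu[\sigma;\Gamma(x_k)].
\end{equation}
Thus $x_k$ is nondecreasing, $h_k$ is nonincreasing, and $x_k>0$ for $k\ge2$.

a. Let $k\ge2$. For $i<k$, \eqref{eq:extreme} and \eqref{eq:h} give
\[
(1-h_k)(x_{i+1}-x_i)\ge(1-x_k^2)\,x_kG(x_k)\ge x_kh_k.
\]
Summing over $i$ yields $(1-h_k)x_k\ge(k-1)x_kh_k$, that is, $h_k\le1/k$.

b. Since $(1-h_i)x_{i+1}\ge x_i$ and margins are at most one, $\prod_{i=k}^{n-1}(1-h_i)\ge x_k$. This suffices if $x_k\ge1/2$. Suppose that $x_k<1/2$ and $k\ge3$. Then $G(x_k)\le2h_k\le2/k\le2/3$.

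Apply Lemma \ref{lem:pot} with $\Omega=\Gamma(x_k)$ and with $2n$ in place of $n$. This choice of $\Omega$ leaves $G$ and $I$ unchanged on $[x_k,\infty)$, and makes the value of $G$ at zero at most $2/k$. So $\sup\varphi\le C(n/k)^{1/4}$. As $h_i\le G(x_i)$, parts a and c of the lemma and \eqref{eq:extreme} give
\[
(1-h_i)\varphi(x_{i+1})\ge\Big(1-\frac1{2n}\Big)\varphi(x_i),\qquad i\ge k.
\]
Hence $\prod_{i=k}^{n-1}(1-h_i)\ge1/(2\sup\varphi)$, as required. The case $k=2$ follows from the case $k=3$, because $h_2\le1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} for two and three actions}

Call a run of an extreme action \emph{firm} if, given the history through its first action, it ends immediately with probability at most $5/6$. Here we use the measure of the adjacent threshold. Otherwise call the run \emph{frail}.

By Proposition \ref{prop:run}, a firm run has length at least $n$ with conditional probability at least $cn^{-1/4}$. At most one run begun by date $n$ is that long. Therefore
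\begin{equation}\label{eq:firm}
E[\text{number of firm runs begun by date }n]\le Cn^{1/4}.
\end{equation}
One of $\mu(s>0)$ and $\mu(s<0)$ is at most $1/2$. So there is an extreme action $a'$ all of whose runs are firm. When $M=2$ the runs alternate, and the theorem follows.

Let $M=3$, and let $a''$ be the other extreme action. Every upset begins or ends an extreme run, so it remains to count the frail runs of $a''$. Work at the threshold adjacent to $a''$. Let $G,I,h,\sbar$ refer to the \emph{inner} side, which consists of $2$ and $a'$. Put $\iota=\mu[s;s>0]$. Because $\mu$ has mean zero, this is the value of $I(0)$ on either side.

Suppose that frail runs are possible. Then the signals strictly opposed to $a''$ have $\mu$-measure above $5/6$. It follows that $G(0)<1/6$ and $\sbar(0)>6\iota$. By Markov's inequality, a frail run begins at a margin of at most $6\iota/5<2\iota$.

A crossing from the inner side at margin $x$ begins a run of $a''$ at margin $I(x)/h(x)$. Let
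\[
b=\inf\{x\in[0,1):h(x)>0\text{ and }I(x)<2\iota h(x)\},
\]
with $\inf\emptyset=\infty$. A crossing from a margin below $b$ begins a firm run. If $b\ge1/2$, every frail run that begins after date $1$ therefore begins with a jump of $y_t$ of size at least $1/2$. Since $\sum_tE(y_{t+1}-y_t)^2\le1$, the expected number of these runs is at most $4$.

Assume now that $b<1/2$. Each $x$ in the set defining $b$ satisfies $6\iota<\sbar(0)\le\sbar(x)<x+2\iota$. Hence $b\ge4\iota$ and, by monotonicity, $\sbar(x)\le b+2\iota\le3b/2$ for all $x<b$. With \eqref{eq:h} this gives
\begin{equation}\label{eq:Ih}
I(x)\le\sbar(x)G(x)\le3b\,h(x),\qquad x<b.
\end{equation}

Consider the first action of a frail run. With probability above $5/6$ the next individual crosses, and given this the expected new margin is at most $6\iota/5$. If he takes $a'$, a firm run begins. If he takes action $2$, the new margin is the smaller of the possible ones, so it is some $x_1\le6\iota/5\le b/2$.

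In the latter case, let $x_1,x_2,\dots$ be the margins along repetitions of action $2$, and let $u_k$ be the probability that this run has length at least $k$. The next extreme run can be frail only if the run of $2$'s reaches the first index $T$ with $x_T\ge b$. Suppose that such an index exists. By \eqref{eq:stay} and $\int(x-\sigma)^+d\mu=x+I(x)$, we have $u_{k+1}x_{k+1}\le u_k(x_k+I(x_k))$. Together with \eqref{eq:Ih}, this yields
\[
b\,u_T\le x_1+\sum_{k<T}u_kI(x_k)\le\frac b2+3b\sum_{k<T}u_kh(x_k)\le\frac b2+3b(1-u_T).
\]
Thus $u_T\le7/8$.

So, with conditional probability at least $\frac56\cdot\frac18>\frac1{10}$, the extreme run that follows a frail run is firm or does not exist. Among the frail runs begun by date $n$, the number for which this happens is at most one plus the number of firm runs begun by date $n$. By \eqref{eq:firm}, the expected number of frail runs begun by date $n$ is at most $Cn^{1/4}$. \qed

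\subsection{Proof of Theorem \ref{thm:upper} for four or more actions}

We show that each threshold $r_j$ is crossed at most $C\sqrt{n}$ times in expectation. Choose $\zeta\in(0,1/4]$, depending only on $U$, so that on the scale of $y$ all other thresholds are at distance at least $3\zeta$ from zero. Call a signal \emph{weak} if $|s|\le\zeta$ and \emph{strong} otherwise. At a margin of at most $\zeta/2$, a weak signal gives a posterior of absolute value below $2\zeta$, so it leads to action $j$ or $j+1$.

\medskip\noindent\textbf{Step 1: spells.}
A \emph{spell} begins whenever a crossing at a date up to $n$ leaves a margin of at most $\zeta/4$. The action just taken is then $j$ or $j+1$. The spell ends at the first of the following events:
\begin{enumerate}
\item[(i)] a crossing caused by a weak signal;
\item[(ii)] a crossing caused by a strong signal;
\item[(iii)] an action on the same side which leaves a margin above $\zeta/2$;
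\item[(iv)] the arrival of date $n$.
\end{enumerate}
Any different action on the same side falls under (iii). So one action is repeated throughout a spell, and the margins follow a deterministic path given their starting point.

A crossing that does not begin a spell moves $y_t$ by more than $\zeta/4$. The expected number of these is at most $16/\zeta^2$. A spell that ends by (iii) also moves $y_t$ by more than $\zeta/4$. Spells are disjoint intervals between stopping times, so by orthogonality of martingale increments the same bound holds for these endings.

At a date $t<n$ at which a spell is in progress, the expected increase of $|y_t|$ is at least $\zeta\,\mu(\sigma>\zeta)$, by \eqref{eq:h}. Since $|y_t|$ is a submartingale bounded by one, the expected sum of $\mu(\sigma>\zeta)$ over these dates is at most $1/\zeta$. At each such date let $\rho$ be the sum of $\mu(\sigma>\zeta)$ and the conditional probability of a different action on the same side. We have shown that
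\begin{equation}\label{eq:rare}
E[\text{number of spells not ending by (i)}]+E\Big[\sum\rho\Big]\le C.
\end{equation}

From now on let $\Omega$ be the set of weak signals. During a spell, let $B$ be the set of signals that repeat the action, and let $\pi$ be its probability. The set $B$ consists of $\Omega\setminus\Gamma(x)$ and a subset of $\{\sigma<-\zeta\}$. The density $1-x\sigma$ is at most one where $\sigma\ge0$ and at least one where $\sigma\le0$. Hence
\begin{equation}\label{eq:B}
\min\{\pi,\mu(B)\}\ge1-G(x)-\rho,\qquad-\mu[\sigma;B]\ge I(x)+xG(x)-\mu[\sigma;\Omega].
\end{equation}

Number the sides $1$ and $2$ so that $G_1(0)\le1/2$. Let $\beta$ be the value of $\mu[\sigma;\Omega]$ on side $1$. Its value on side $2$ is $-\beta$, and $\beta=I_1(0)-I_2(0)$. Put
\[
\theta=\frac{\beta}{\sbar_1(0)}=\frac{\beta\,G_1(0)}{I_1(0)}\quad\text{if }\beta>0,\qquad\theta=0\quad\text{otherwise}.
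\]
Let $N_i$ be the number of spells on side $i$.

\medskip\noindent\textbf{Step 2: $E[N_1]\le C(n^{1/4}+n\theta)$.}
Take $\varphi$ from Lemma \ref{lem:pot} for side $1$, and let $\Phi=\sup\varphi\le Cn^{1/4}$. Consider a date in a spell on side $1$, with margin $x$. Let $x'$ be the margin after a repetition. If $\rho<1/2$, then \eqref{eq:stay}, \eqref{eq:B} and $G_1\le1/2$ give
\[
\pi\ge(1-2\rho)(1-G_1(x)),\qquad\pi x'+\beta^+\ge(1-\rho)x+I_1(x)\ge(1-2\rho)(x+I_1(x)).
\]
Using part b of the lemma, and then parts a and c, we obtain
\begin{align*}
\pi\varphi(x')&\ge\pi\varphi\Big(\frac{\pi x'+\beta^+}{\pi}\Big)-3\theta\ge(1-2\rho)\Big(1-\frac1n\Big)\varphi(x)-3\theta\\
&\ge\varphi(x)-\Big(2\rho+\frac1n\Big)\Phi-3\theta.
\end{align*}
The final bound also holds if $\rho\ge1/2$, since it is then negative.

Follow the process that equals $\varphi$ of the margin while the action is repeated, and drops to zero when it is not. It starts at a value of at least one. At the end of the spell it is at most $\Phi$, and it is zero in case (i). We have just bounded its expected decrease at each date. Summing over the spells on side $1$, which together occupy at most $n$ dates, and using \eqref{eq:rare}, we get $E[N_1]\le C\Phi+3n\theta$.

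\medskip\noindent\textbf{Step 3: if $\theta>0$, then $E[N_2]\le C/\theta$.}
Consider a repetition during a spell on side $2$. Since $\sigma\le1$, we have $x^2(I_2(x)+xG_2(x))\le xG_2(x)$. So \eqref{eq:stay} and \eqref{eq:B} give
\[
x'-x\ge(1-x^2)\big(I_2(x)+xG_2(x)+\beta\big)\ge I_2(x)+\beta/2.
\]
Also $I_2(x)-I_2(x')\ge G_2(x')(x'-x)$. Combining the two inequalities,
\[
1-G_2(x')\ge\frac{I_2(x')+\beta/2}{I_2(x)+\beta/2}.
\]
Let $x_1,x_2,\dots$ be the margins along the path of the spell. For the first one we use $1-G_2(x_1)\ge1-G_2(0)\ge G_1(0)$. The other factors telescope, and so
\[
\prod_k(1-G_2(x_k))\ge G_1(0)\,\frac{\beta/2}{I_2(0)+\beta/2}\ge\frac{\beta\,G_1(0)}{2I_1(0)}=\frac\theta2.
\]
At margin $x_k$, ending (i) has conditional probability at most $G_2(x_k)$. Hence each spell on side $2$ avoids ending (i) with conditional probability at least $\theta/2$. The claim follows from \eqref{eq:rare}.

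\medskip\noindent\textbf{Step 4: conclusion.}
Crossings into the two sides alternate. So for each $i$ their expected total number is at most $1+2(E[N_i]+16/\zeta^2)$. Use Step 2 if $\theta\le n^{-1/2}$ and Step 3 otherwise. Summing over the $M-1$ thresholds completes the proof. \qed

\section{Lower bounds}\label{app:lower}

\subsection{Construction}

Fix a threshold $r_j$ with $1\le j\le M-2$. Let $S$ be an integrable random variable. Let $\lambda\ge0$ satisfy $\lambda>E[S]$, with $\lambda=0$ if $j=1$. Starting from a real number $Y_0$, define a Markov chain and a sequence of actions as follows. From position $Y$:
\begin{itemize}
\item with probability $\Pr(S>-Y)$, the action is $j+1$ and the next position is
\[
Y+E[S\mid S>-Y];
\]
\item with probability $\Pr(S\le-Y)$, the action is $j$ and the next position is
\[
Y+E[S\mid S\le-Y]-\frac{\lambda\,\mathbf 1\{Y>-1/2\}}{\Pr(S\le-Y)}.
\]
\end{itemize}
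Here $S$ represents a weak signal. Its mean need not vanish, because it will be balanced by strong signals that are too rare to be seen. The term with $\lambda$ comes from a strong signal which leads to action $j$ only at some positions.

\begin{lem}\label{lem:limit}
Fix $n$. Suppose that almost surely, for all $t<n$, the number $-Y_t$ is not an atom of $S$ and, if $\lambda>0$, that $Y_t\ne-1/2$. Then there are priors and unbounded information structures, indexed by $\eta\downarrow0$, for which the $Q$-law of $(a_1,\dots,a_n)$ converges to the law of the first $n$ actions of the chain. If $Y_0=0$, the prior is $r_j$.
\end{lem}

\begin{proof}
Choose the prior so that $y_0=\eta Y_0$. On the scale of $y$, let $z_+>0$ be the position of $r_{j+1}$ and, if $j\ge2$, let $-z_-<0$ be that of $r_{j-1}$. Fix $\xi_+\in(z_+,1)$. If $\lambda>0$, put
\[
\xi_-=\frac{z_--\eta/2}{1-z_-\eta/2},
\]
so that at $y=-\eta/2$ the signal $-\xi_-$ gives the posterior $-z_-$. Let $S_\eta$ be $S$ clipped to $[-\eta^{-1/2},\eta^{-1/2}]$.

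Put mass $\eta\lambda/\xi_-$ at $-\xi_-$ (none if $\lambda=0$), mass $m$ at $\xi_+$, and the remaining mass on the law of $\eta S_\eta$. Choose $m$ to make the mean zero. Then $m=\eta(\lambda-E[S]+o(1))/\xi_+$, which is positive for small $\eta$. Finally, mix this law with the uniform law on $(-1,1)$, giving the latter weight $\eta^2$. The result is an unbounded information structure.

Suppose that after some history $y/\eta\to Y$, where $Y$ satisfies the two conditions in the statement. For small $\eta$, the signal $\xi_+$ leads to an action above $j+1$. The signal $-\xi_-$ leads to $j$ if $Y>-1/2$, and to a lower action if $Y<-1/2$. The signal $\eta S_\eta$ leads to $j+1$ if $y/\eta+S_\eta>0$, and to $j$ otherwise. By \eqref{eq:update} and dominated convergence, for action $j+1$,
\[
\pi\to\Pr(S>-Y),\qquad\pi y'/\eta\to E[Y+S;\,S>-Y],
\]
and for action $j$,
\[
\pi\to\Pr(S\le-Y),\qquad\pi y'/\eta\to E[Y+S;\,S\le-Y]-\lambda\,\mathbf 1\{Y>-1/2\}.
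\]
These are the transitions of the chain. By induction, convergence holds along every history that has positive probability for the chain. There are finitely many such histories of length $n$, and their limiting probabilities sum to one.
\end{proof}

The chain uses only two adjacent actions. By Lemma \ref{lem:limit} and \eqref{eq:equiv}, Theorem \ref{thm:lower} follows once we find, for each large $n$, a chain as in the lemma with $Y_0=0$ and with at least $cn^\gamma$ expected upsets by date $n$.

\subsection{Proof of Theorem \ref{thm:lower} for three actions}

Let $j=1$, $\lambda=0$ and $n\ge16$. Put $d=n^{-1/2}$ and $\kappa=(1-d)/3\in[1/4,1/3]$. With probability $1-\kappa$ let $S$ be uniform on $[-2,0]$, and let
\[
\Pr(S>x)=\kappa\min\{1,x^{-2}\},\qquad x\ge0.
\]
Then $S$ has no atoms and $E[S]=-d$, so Lemma \ref{lem:limit} applies.

Write $x=|Y|$. Every run of action $1$ begins at some $x\le1$. From $x<1$, a repetition of action $1$ leads to $x+1$, and an upset leads to $2-x$. From $x\ge1$, an upset has probability $\kappa/x^2$ and leaves $x$ unchanged, while a repetition leads to
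\[
x'=x+\frac{2\kappa/x+d}{1-\kappa/x^2}\in\Big[x+\frac1{2x},\ x+2\Big].
\]

Let $x_1\in[1,2]$ be the first value of at least one along the path of such a run, and let $x_2,x_3,\dots$ be the later values. Then $x_k^2\ge k$. Let $T\le n$ be the first index with $x_T\ge\sqrt{n}$, and say that the run \emph{escapes} if it reaches $x_T$. Let $u_k$ be the probability that it reaches $x_k$. Concavity of the square root gives
\[
\Big(1-\frac\kappa{x^2}\Big)\sqrt{x'}\le\Big(1-\frac\kappa{x^2}\Big)\sqrt{x}+\frac{2\kappa/x+d}{2\sqrt{x}}=\sqrt{x}\,\Big(1+\frac d{2x}\Big).
\]
Moreover $\sum_{k<T}d/(2x_k)\le d(x_T-x_1)\le2$. Hence
\[
u_k\le Cx_k^{-1/2}\le Ck^{-1/4},\qquad k\le T.
\]
It follows that the run escapes with probability at most $Cn^{-1/4}$, and that the expected time until it ends or escapes is at most $Cn^{3/4}$. The position at which the next run begins, counted as zero after an escape, has expectation at most
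\[
2+\sum_{k<T}u_k\frac\kappa{x_k}\le2+C\sum_{k\le n}k^{-3/4}\le Cn^{1/4}.
\]

The process $Y_t+dt$ is a martingale, and the upset that ends a run of action $2$ leaves $Y\ge-1$. By optional stopping, a run of action $2$ that begins at $x$ has expected length at most $(x+1)/d$.

Call a run of action $1$ and the following run of action $2$ a \emph{cycle}. Given the past, a cycle contains an escape with probability at most $Cn^{-1/4}$. Its expected duration, cut at an escape, is at most $Cn^{3/4}$. The first cycle begins at date $1$ with probability $1-\kappa\ge2/3$; condition on this event. Let $J=\lfloor c_0n^{1/4}\rfloor$, where $c_0$ is a small absolute constant. The probability of an escape in the first $J$ cycles is then at most $1/4$. By Markov's inequality, their total duration, cut at the first escape, exceeds $n$ with probability at most $1/4$. Each completed cycle contains an upset, so the expected number of upsets by date $n$ is at least $J/3$. \qed

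\subsection{Proof of Theorem \ref{thm:lower} for four or more actions}

Let $j=2$ and $n\ge100$. Put
\[
\delta=n^{-1/2},\qquad b=\frac\delta{2(1-2\delta)},\qquad d=\frac b{2n},\qquad\lambda=(1-2\delta)(1-b-d).
\]
Let $S$ take the values $-b$, $1/2$ and $1$ with probabilities $1-2\delta$, $\delta$ and $\delta$. Then $E[S\mid S<1]=0$ and $E[S]=\delta<\lambda$. The chain moves as follows.
\begin{itemize}
\item At $Y=id$ with $0\le i\le n$, action $2$ has probability $1-2\delta$ and leads to
\[
id-b-\frac{\lambda}{1-2\delta}=(i+1)d-1.
\]
Otherwise the chain \emph{escapes} to $id+3/4$. From there it increases, and action $3$ is taken forever.
\item At $Y=id-1$ with $1\le i\le n$, we have $-1<Y<-1/2$. Action $2$ has probability $1-\delta$ and leaves $Y$ unchanged. Action $3$ has probability $\delta$ and leads to $id$.
\end{itemize}
None of these positions equals $b$, $-1/2$ or $-1$, so Lemma \ref{lem:limit} applies.

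Call the passage from $id$ to $(i+1)d$ a cycle. An attempted cycle is lost to an escape with probability $2\delta$. Otherwise it has expected duration $1+1/\delta$ and ends with an upset. Let $J=\lfloor\sqrt{n}/10\rfloor$. An escape occurs in the first $J$ attempts with probability at most $1/5$. Their expected total duration, cut at an escape, is at most $J(1+1/\delta)\le n/5$. So with probability at least $3/5$ there are at least $J$ upsets by date $n$. \qed

\section{Uniformity at a given date}\label{app:date}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:date}, part a}]
Work under $Q$ and put $N=t+\ell$. Choose an action whose side has $G(0)\le1/2$, and call it \emph{steady}. For a run that begins at a date $v\le N$, let $R=N-v+1$, and assign to the run the value
\[
Z=(R+1)^{-\alpha}\quad\text{if its action is steady},\qquad Z=R^{-\alpha}\quad\text{otherwise}.
\]
Runs that begin after date $N$, or never begin, have value zero. We show that the values of successive runs form a supermartingale when $\alpha\le1/2$ is small enough.

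Condition on the history through the first action of a run. Let $\Lambda$ be its length and $Z'$ the value of the next run. If $\Lambda\ge R$, then $Z'=0$. If $\Lambda=k<R$, then
\[
\frac{Z'}Z\le\Big(\frac{R+1}{R-k}\Big)^\alpha,
\]
and $Z'=Z$ if $k=1$ and the action is not steady. Proposition \ref{prop:run} gives
\[
Q(\Lambda=k)\le\frac{Q(\Lambda\ge k)}k\le CR^{1/4}k^{-5/4}\,Q(\Lambda\ge R),\qquad2\le k<R,
\]
with an absolute constant $C$. For the steady action this also holds at $k=1$, because $Q(\Lambda\ge2)\ge1/2$. By convexity in $\alpha$, we have $z^\alpha-1\le2\alpha(\sqrt{z}-1)$ for $z\ge1$. Therefore
\[
E_Q\Big[\frac{Z'}Z\Big]-1\le Q(\Lambda\ge R)\Bigg(-1+2C\alpha\sum_{k=1}^{R-1}R^{1/4}k^{-5/4}\bigg(\sqrt{\frac{R+1}{R-k}}-1\bigg)\Bigg).
\]
The terms with $k\le R/2$ are at most $2R^{-3/4}k^{-1/4}$, and the others are at most $4(R(R-k))^{-1/2}$. So the sum is bounded by an absolute constant, and the right-hand side is nonpositive for a small absolute $\alpha>0$.

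The first run has value at most $N^{-\alpha}$. If $a_t,\dots,a_N$ are not all equal, then some run has $1\le R\le\ell$, and hence value at least $(\ell+1)^{-\alpha}$. By the maximal inequality for nonnegative supermartingales, this has $Q$-probability at most $((\ell+1)/N)^\alpha\le(2\ell/t)^\alpha$. Now apply \eqref{eq:equiv}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:date}, part b}]
Apply Lemma \ref{lem:limit} with $j=1$, $\lambda=0$, $S\equiv-1$, $Y_0=t+1/2$ and $n=t+1$. The chain decreases by one at each date. It takes action $2$ at dates $1,\dots,t$ and action $1$ at date $t+1$. Hence $Q(a_{t+1}=a_t)\to0$ as $\eta\downarrow0$, and by \eqref{eq:equiv} the same holds under $P$.
\end{proof}

\end{document}
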